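# The Price of a Causal Budget: Instance-Optimal Regret for Action-Centered Bandits with Incremental Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A promotion budget often limits a counterfactual quantity, such as the revenue a campaign gives up relative to not running it. Such spending is never observed. We study contextual bandits with linear treatment effects, an arbitrary baseline, and hard budgets on incremental costs that must hold with probability $1-\delta$.

We determine the asymptotically optimal regret, including its leading constant, at every instance with Gaussian noise where such a budget binds. It equals the value lost by a *certified fluid program*, in which a policy reserves budget in proportion to the standard error with which its own randomization measures its cost. No safe algorithm does better, even one designed for the instance. An algorithm that knows neither the effects nor the context distribution attains this value with any uniformly consistent baseline estimate, and it stays safe when the estimate is wrong. No margin, density, or dual-uniqueness condition is needed.

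If costs are linear in the features and some funded users do better than break even, the optimal regret over $T$ rounds is $\Theta(T^{2/3}\log^{1/3}(1/\delta))$. The $\sqrt T$ rate available for known or observed costs thus fails at every such instance. When the dual price is unique, we obtain the constant from a linear program.

## 1 Introduction

A platform that hands out free trials and credits pays little cash for them. What it loses is revenue from users who would have paid anyway. The natural budget for such a campaign caps the incremental revenue loss, and industrial systems use budgets of this kind [2]. Guardrails on secondary metrics and return-on-investment targets have the same form.

Lin, Yang and Mo [1] model promotion targeting as a contextual bandit whose outcome is an arbitrary baseline $f$ plus a linear conditional average treatment effect (CATE). They obtain $\widetilde O(\sqrt T)$ regret under a hard budget, with no correct model of $f$ and no exploration floor. Their budget is charged in known effective costs, which they describe as a proxy. We ask what is achievable when the cost, like the reward, is a treatment effect on top of an unknown baseline.

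The two roles of a treatment effect are different. For every policy $\pi$,
$$\mathbb E_\pi[Y]=\mathbb E[f(X)]+(\text{incremental effect of }\pi).$$
A learner can maximize the last term without knowing $\mathbb E f$. To keep that term below a budget, however, it must measure the effect of the whole campaign, including on users whose best action is not in doubt. It pays for this twice: by randomizing, and by leaving budget unspent to cover the remaining uncertainty.

Our contributions are:

(1) A certified fluid program whose gap $R_T^\star$ to the fluid linear program (LP) bounds the regret of every safe algorithm from below, instance by instance (Theorem 1(a)).

(2) A safe algorithm with regret $(1+o(1))R_T^\star$, for any fixed number of actions and budgets and an unknown context distribution (Theorem 1(b,c)).

(3) An evaluation of $R_T^\star$ that gives the $T^{2/3}$ law and its constant (Theorem 6). The rate persists at constant confidence and with soft budgets (Proposition 7). Outside the linear-cost case, every exponent between $1/2$ and $2/3$ occurs (Section 6).

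## 2 Related Work

Action-centered and semiparametric bandits remove a shared baseline by randomization [3, 4, 5]. The closest work is [1], which adds a hard budget with known costs. We keep its structure for the outcome and extend that structure to the costs. Our estimator is the E-estimator of Robins, Mark and Newey [6], with a sandwich variance estimate.

In bandits with knapsacks, each round reveals the consumption, possibly with noise. This feedback supports $\widetilde O(\sqrt T)$ regret at a fixed budget rate [7, 8, 9], and it is absent here. Conservative bandits [10] constrain performance relative to a default arm. Their constraint concerns the reward itself and is slack at the optimum.

Albert and Goldenberg [2] allocate promotions under a budget on incremental revenue loss, using effects estimated in a separate trial. They note that knapsack bandits may limit incremental measurement. Sun [11] and Sun et al. [12] learn budgeted treatment rules with unknown costs from a given experimental sample. Here the experiment is part of the campaign, and its design and price are the objects of study.

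The conflict between regret and inference is known in multi-armed bandits [13, 14] and in tie-breaker designs [15]. The exponent $2/3$ comes from the same balance as in hard partial monitoring games [16]. Our result shows that a causal budget forces this conflict, and solves it exactly at each instance.

The form of the result, a change-of-measure bound matched through an allocation program, follows [17, 18]. We also use Elfving's duality [19], policy elimination [20], and barycentric spanners [21].

## 3 Problem Setting

### 3.1 Incremental Values and Costs

Contexts $X_t$ are i.i.d. from an unknown law $P$. The actions are a control $a_0$ and treatments $a_1,\dots,a_K$. A known feature map $z(x,a)\in\mathbb R^D$ satisfies $\|z\|\le1$ and $z(x,a_0)=0$. After choosing $A_t$, the learner observes a vector of metrics
$$Y_t=f(X_t)+\Theta^\top z_t+\xi_t\in\mathbb R^q,\qquad z_t=z(X_t,A_t).$$
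The value and the $m$ costs of an action are
$$\tau(x,a)=z(x,a)^\top\Theta e_0,\qquad \kappa_j(x,a)=c_j(x,a)+z(x,a)^\top\Theta e_j .$$
The vectors $e_j\in\mathbb R^q$ and the bounded functions $c_j$ are known, with $c_j(x,a_0)=0$. Put $\sigma_j=\|e_j\|$.

The choice $e_j=0$ gives a known cost, as in [1]. The choice $c_j=0$ gives a purely incremental cost. The choice $e_j=-e_0$ asks the incremental value to cover known spending, up to an allowance.

For a policy $\pi$, write $\pi(h)=\mathbb E\,h(X,A)$ with $X\sim P$ and $A\sim\pi(\cdot\mid X)$. Let $\bar z_\pi(x)=\sum_a\pi(a\mid x)z(x,a)$, and define
$$V(\pi)=\pi(\tau),\quad C_j(\pi)=\pi(\kappa_j),\quad b(\pi)=\pi(z),\quad M(\pi)=\pi\big((z-\bar z_\pi)(z-\bar z_\pi)^\top\big).$$
Let $\pi^{\rm u}$ denote the uniform policy.

**Assumption 1 (Model class).** For a known $F\ge2\sqrt q$, we have $\|\Theta\|<F$, $\sup_x\|f(x)\|<F$, and $M(\pi^{\rm u})\succeq I/F$. Given the past and $(X_t,A_t)$, the law of $\xi_t$ depends only on $(X_t,A_t)$, has mean zero, and satisfies $\mathbb E\exp(\|\xi_t\|^2/F^2)\le2$.

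For the block features of [1], the condition on $M(\pi^{\rm u})$ is context diversity. An instance is *Gaussian* if $\xi_t\sim\mathcal N(0,I)$. Any known nonsingular covariance reduces to this case by a change of coordinates.

### 3.2 Budget Safety and Regret

The budgets are $B_j=T\rho_j$ with fixed $\rho_j>0$. The spend is $S_{j,t}=\sum_{i\le t}\kappa_j(X_i,A_i)$. An algorithm is **$\delta$-safe** if
$$\mathbb P(S_{j,T}>B_j\text{ for some }j)\le\delta$$
on every instance satisfying Assumption 1. It may use an offline baseline model, but it must remain safe if the baseline has since shifted.

Regret is measured against the fluid LP:
$$R_T=T\cdot\mathrm{OPT}-\sum_{t\le T}\tau(X_t,A_t),\qquad \mathrm{OPT}=\max\{V(\pi):C(\pi)\le\rho\}.$$

The achievable vectors $(V,C)$ form a compact convex set, and the control is strictly feasible. Hence an optimal policy $\pi^\star$ and an optimal multiplier $\lambda\ge0$ exist, and strong duality holds. Define the surplus and the gaps
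$$\Gamma=\mathbb E\max_a(\tau-\lambda^\top\kappa)(X,a)\ge0,\qquad \Delta(x,a)=\max_{a'}(\tau-\lambda^\top\kappa)(x,a')-(\tau-\lambda^\top\kappa)(x,a).$$
Then $\mathrm{OPT}=\lambda^\top\rho+\Gamma$, and every policy satisfies
$$\mathrm{OPT}-V(\pi)=\pi(\Delta)+\lambda^\top(\rho-C(\pi)).\tag{1}$$
Both terms on the right vanish at $\pi^\star$.

An instance is **binding** if some optimal multiplier has $\bar\lambda:=\sum_j\lambda_j\sigma_j>0$. We fix such a multiplier.

All limits take $T\to\infty$ with the instance fixed. We write $L=\log(1/\delta)$ and assume
$$L/\log\log T\to\infty,\qquad L=T^{o(1)}.$$
This covers $\delta=T^{-c}$ for every $c>0$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the instance unless they are called uniform.

Let $H\ge1$ be a known bound on $|\tau|$, $|\kappa_j|$ and $\rho_j$. Set $\rho_0=\min_j\rho_j$ and $\Lambda=4H/\rho_0$. Since $\lambda^\top\rho\le\mathrm{OPT}\le H$, we have $\|\lambda\|_1\le\Lambda/4$.

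### 3.3 The Certified Fluid Program

Define the **audit width** of a policy by
$$w(\pi)=\sup\{v^\top b(\pi):v^\top M(\pi)v\le1\}.$$
It equals $\|b(\pi)\|_{M(\pi)^{-1}}$ when $M(\pi)$ is invertible. With an accurate baseline model and unit noise, action-centering measures $C_j(\pi)$ from $T$ rounds of $\pi$ with asymptotic standard error $\sigma_jw(\pi)/\sqrt T$.

We call $J(\pi)=1/(1+w(\pi)^2)$ the **effective holdout**. With one context and one treatment, it is exactly the probability of playing the control.

The certified fluid program is
$$\mathrm{OPT}_s=\sup\{V(\pi):\ w(\pi)<\infty,\ \ C_j(\pi)+s\sigma_jw(\pi)\le\rho_j\ \text{for all }j\}.\tag{2}$$
We set
$$s=\sqrt{2L/T},\qquad r=\mathrm{OPT}-\mathrm{OPT}_s,\qquad R_T^\star=Tr.$$

## 4 Algorithm

The algorithm runs a short pilot, commits to an estimated solution of (2), and follows it under a budget monitor. Safety comes from the monitor and does not depend on the accuracy of the pilot.

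### 4.1 Action-Centered Estimates

Consider a block of $n$ rounds played with a fixed policy $\pi$ and a fixed baseline model $\hat f$ satisfying $\sup_x\|\hat f(x)\|\le F$. Set
$$u_i=z_i-\bar z_\pi(X_i),\qquad \hat\Sigma=\frac1n\sum_iu_iz_i^\top,\qquad \hat\Theta=\hat\Sigma^{-1}\frac1n\sum_iu_i\big(Y_i-\hat f(X_i)\big)^\top.\tag{3}$$
If $\hat\Sigma$ is singular, take $\hat\Theta=0$. For any policy, define $\hat b,\hat M,\hat V,\hat C_j$ by replacing $P$ with the block's empirical context law and $\Theta$ with $\hat\Theta$. Define also
$$w_p(\pi)=\|b(\pi)\|_{(M(\pi)+pI)^{-1}},\qquad \hat U(\pi,y)=\hat V(\pi)-\Lambda\max_j\big(\hat C_j(\pi)+\sigma_jy-\rho_j\big)_+,$$
and let $\hat w_p$ be the empirical version of $w_p$.

We optimize over a countable class $\Pi$ that does not depend on the instance. For rational $\omega=(\omega_1,\omega_2,Q)$ with $Q\succeq0$, let $\pi_\omega(\cdot\mid x)$ be the least-norm action distribution $\mu$ maximizing the concave function
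$$\omega_1^\top\mathbb E_\mu z(x,A)+\omega_2^\top\mathbb E_\mu c(x,A)+\operatorname{tr}\big(Q\operatorname{Cov}_\mu z(x,A)\big).$$
The class $\Pi$ consists of the finite rational mixtures of these policies.

### 4.2 Pilot and Commitment

Set $\ell=2\log\log T$, $\gamma=(\ell/L)^{1/10}$, $\epsilon_k=2^{-k}$ and $\Pi_1=\Pi$. Note that $\gamma\to0$ and $\gamma=T^{-o(1)}$. Define $O(\log T)$ checkpoints by
$$t_0=0,\qquad t_{i+1}=t_i+\lceil\rho_0(T-t_i)/(2H)\rceil .$$

**Algorithm 1 (Certified targeting).**

1. **Pilot.** For $k=1,2,\dots$:
   - If $k=1$, set $\pi_1'=\pi^{\rm u}$ and $W_1=1$. Otherwise, using the estimates from epoch $k-1$, choose $\pi_k'\in\Pi_k$ to minimize, within a factor of two,
   $$W_k=1+\sup_{\pi\in\Pi_k}\|\hat b(\pi)\|_{(\hat M(\pi_k')+\epsilon_kI)^{-1}}.$$
   - Play $\pi_k=(1-\epsilon_k)\pi_k'+\epsilon_k\pi^{\rm u}$ for $n_k=\lceil\ell W_k^2/(\gamma^8\epsilon_k^2)\rceil$ rounds. Recompute the estimates from this block, with $\hat f=0$.
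   - If $\epsilon_k\le sW_k/\gamma$, end the pilot. Otherwise set
   $$\Pi_{k+1}=\Big\{\pi\in\Pi_k:\hat U(\pi,0)\ge\sup_{\Pi_k}\hat U(\cdot,0)-\epsilon_k\Big\}.$$

   If the pilot has not ended by round $t_1/2$, play the control from then on.

2. **Commit.** Let $k$ be the last epoch. Put $N=\sum_{i\le k}n_i$, $\bar\pi=\sum_{i\le k}n_i\pi_i/N$ and $p=\gamma^3\epsilon_k$. Choose $\pi^\circ\in\Pi_k$ to maximize $\hat U(\pi,s\hat w_p(\pi))$ within $1/T$. Fix any $\hat f$ bounded by $F$, fitted offline or on the pilot. From round $N+1$, play
$$\pi^\dagger=(1-\gamma^2-Fp)\pi^\circ+\gamma^2\bar\pi+Fp\,\pi^{\rm u}.$$

3. **Monitor.** At each checkpoint $0<t_i<T$, compute the certificates (4). If $\hat S_{j,t_i}+H(t_{i+1}-t_i)>B_j$ for some $j$, play the control from then on.

### 4.3 The Spend Certificate

At checkpoint $t$, apply (3) to the $n=t-N$ rounds after the pilot. Let $Z_t=\sum_{i\le t}z_i$. Define weights $h_i=Z_t^\top\hat\Sigma^{-1}u_i/n$ and residuals $\hat\nu_i=Y_i-\hat f(X_i)-\hat\Theta^\top z_i$. The certificate is
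$$\hat S_{j,t}=\sum_{i\le t}c_j(X_i,A_i)+Z_t^\top\hat\Theta e_j+\sqrt{2(1+\gamma)L\sum_{i=N+1}^th_i^2\big((e_j^\top\hat\nu_i)^2+\gamma\big)}+\sqrt T .\tag{4}$$
We set it to $+\infty$ if $\hat\Sigma$ is singular. The component $\bar\pi$ of $\pi^\dagger$ lets the later data certify the pilot's spend as well.

## 5 Theoretical Analysis

### 5.1 Instance-Optimal Regret

**Theorem 1 (Optimal regret).** Under Assumption 1, the following hold for every $\eta>0$.

(a) On every binding Gaussian instance, every sequence of $\delta$-safe algorithms satisfies
$$\mathbb P\big(R_T\le(1-\eta)R_T^\star\big)\to0 .$$

(b) Algorithm 1 is $\delta$-safe for all $T\ge T_0$, where $T_0$ depends on neither the instance nor $\hat f$. With probability at least $1-\delta$, it respects all budgets at all times.

(c) On every binding instance, Algorithm 1 has $R_T\le O_{\mathbb P}(R_T^\star)$. If the conditional noise covariance is at most $I$ and $\|\hat f-f\|_{L^\infty(P)}\to0$ in probability, then
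$$\mathbb P\big(R_T\ge(1+\eta)R_T^\star\big)\to0 .$$

Part (a) applies even to an algorithm with the true $P$, $\Theta$ and $f$ written into it. Thus $R_T^\star$ is the cost of verifying the budget, and part (c) shows that learning the effects adds nothing to first order. Taking $\hat f=f$ shows that (a) is attained at every binding Gaussian instance.

Often no side information is needed. If $P$ has compact support in $\mathbb R^d$ and $f$ is continuous, nearest-neighbor regression on the control rounds of the first epoch is uniformly consistent [22]. One algorithm is then optimal at all such instances.

The proof starts from two properties of the program. Define
$$\operatorname{ex}(\pi,y)=\max_j\big(C_j(\pi)+\sigma_jy-\rho_j\big)_+,\qquad \operatorname{reg}(\pi,y)=\mathrm{OPT}-V(\pi)+\Lambda\operatorname{ex}(\pi,y).$$
The function $\operatorname{reg}$ is convex in $\pi$, and is nondecreasing and Lipschitz in $y\ge0$. Let
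$$\mathcal W(\epsilon)=\inf\{J(\pi)^{-1/2}:\operatorname{reg}(\pi,0)\le\epsilon\},\qquad \psi(\epsilon)=\epsilon/\mathcal W(\epsilon).$$

**Lemma 2 (Mixtures).** The maps $M$ and $J$ are concave. If $\pi=\alpha\pi'+(1-\alpha)\pi''$, then
$$M(\pi)\succeq\alpha\,(b(\pi')-b(\pi))(b(\pi')-b(\pi))^\top .$$

*Proof.* Both claims about $M$ follow from the law of total covariance at each $x$, followed by Jensen's inequality over $x$. Optimizing over the scale of $v$ gives
$$J(\pi)=\inf_v\big\{v^\top M(\pi)v+(1-v^\top b(\pi))^2\big\}=\inf_v\ \inf_{g:\,\mathbb Eg(X)=0}\pi\big((1-v^\top z-g)^2\big),$$
where $g$ ranges over bounded functions of the context. The last expression is an infimum of linear functions of $\pi$. ∎

**Lemma 3 (Exact penalty and scale).** On a binding instance, for small $s$:

(a) $\operatorname{reg}(\pi,y)\ge\bar\lambda y+\operatorname{ex}(\pi,y)$;

(b) $s\lesssim r\lesssim s^{2/3}$;

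(c) $r=\inf_\pi\operatorname{reg}(\pi,sw(\pi))$;

(d) $\psi(r)\asymp s$, and $k\le\psi(k\epsilon)/\psi(\epsilon)\le k^{3/2}$ for all real $k\ge1$ and $\epsilon>0$.

*Proof.* For (a), equation (1) gives $\mathrm{OPT}-V(\pi)\ge\bar\lambda y-\|\lambda\|_1\operatorname{ex}(\pi,y)$, and $\Lambda-\|\lambda\|_1\ge1$.

For (b), mix $\pi^\star$ with weight $\alpha$ on the control. The mixture has $J\ge\alpha$ and $C\le(1-\alpha)\rho$. It is feasible in (2) when $\alpha$ is a large multiple of $s^{2/3}$. Conversely, a policy with $V\ge\mathrm{OPT}/2>0$ has $w\ge\|b\|\gtrsim1$, because $M\preceq I$. Part (a) then gives $r\gtrsim s$.

For (c), feasible policies show that the infimum is at most $r$. Suppose $\operatorname{reg}(\pi,sw)\le r$, where $w=w(\pi)$. By (a), both $sw$ and $\operatorname{ex}=\operatorname{ex}(\pi,sw)$ are $O(r)$. Mix $\pi$ with weight $\alpha=2\operatorname{ex}/\rho_0$ on the control. The new policy has mean feature $(1-\alpha)b(\pi)$ and covariance at least $(1-\alpha)M(\pi)$, so its width is at most $w$. It is feasible, since
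$$(1-\alpha)C_j(\pi)+s\sigma_jw\le\rho_j+\operatorname{ex}-\alpha(\rho_j-s\sigma_jw)\le\rho_j .$$
Mixing loses at most $\alpha H\le\Lambda\operatorname{ex}$ in value. Hence $r\le\operatorname{reg}(\pi,sw)$.

For (d), $\mathcal W$ is nonincreasing, and mixing with $\pi^\star$ gives $\mathcal W(\epsilon)\le\sqrt k\,\mathcal W(k\epsilon)$. This proves the ratio bounds. By (c), every policy with $\operatorname{reg}(\pi,0)\le r/2$ has $sw(\pi)\gtrsim r$, so $s\mathcal W(r/2)\gtrsim r$. By (a), a feasible policy that loses at most $2r$ has $sw(\pi)\lesssim r$, so $s\mathcal W(2r)\lesssim r$. ∎

### 5.2 The Lower Bound

We use a form of Chebyshev's inequality that follows by stopping. For a square-integrable martingale $\mathcal M$ started at zero, with predictable variation $\langle\mathcal M\rangle$,
$$\mathbb P\big(|\mathcal M_T|\ge x,\ \langle\mathcal M\rangle_T\le y\big)\le y/x^2.\tag{5}$$

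The main difficulty is that the algorithm's design is random, while the confusing instance must be fixed in advance. We build that instance from the average design conditional on a suitable event.

*Proof of Theorem 1(a).* Call a sequence of events *persistent* if its probabilities stay bounded away from zero. Suppose that $\{R_T\le(1-\eta)Tr\}$ is persistent along a subsequence. Fix a small $\epsilon>0$, depending only on $\eta$ and the instance.

**Step 1: the unspent budget is too small for the average design.** Let $\pi_t$ be the algorithm's action kernel given the past, and let $\hat\pi=T^{-1}\sum_t\pi_t$. Define the slack
$$y=\min_{j:\sigma_j>0}\frac{B_j-S_{j,T}}{T\sigma_j}.$$
With probability tending to one, all budgets hold. Since $r\gg T^{-1/2}$, the realized averages of $\tau$ and $\kappa_j$ are also within $o(r)$ of $V(\hat\pi)$ and $C_j(\hat\pi)$. On a persistent event, therefore,
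$$\operatorname{reg}(\hat\pi,y)\le(1-\eta+o(1))r,\qquad 0\le y\le r/\bar\lambda .$$
By pigeonholing, there are a persistent subevent $E$, an index $j$ and a number $y_0\in[0,r/\bar\lambda]$ such that, on $E$, the index $j$ attains the minimum and $y_0\le y\le y_0+\epsilon r$.

Define the deterministic policy
$$\tilde\pi=(1-T^{-1/2})\,\mathbb E[\hat\pi\mid E]+T^{-1/2}\pi^{\rm u},\qquad w=w(\tilde\pi).$$
Convexity gives $\operatorname{reg}(\tilde\pi,y_0)\le(1-\eta/2)r$, while Lemma 3(c) gives $\operatorname{reg}(\tilde\pi,sw)\ge r$. Hence
$$sw\ge y_0+\frac{\eta r}{2\Lambda\max_i\sigma_i}.$$
It follows that $w\gtrsim1$ and, for small enough $\epsilon$,
$$y\le(1-7\epsilon)sw\quad\text{on }E.\tag{6}$$

**Step 2: a direction that is expensive and hard to detect.** Let
$$v=M(\tilde\pi)^{-1}b(\tilde\pi)/w,\qquad \phi(x,a)=v^\top\big(z(x,a)-\bar z_{\tilde\pi}(x)\big).$$
Then $\tilde\pi(\phi)=0$, $\tilde\pi(\phi^2)=1$ and $\|v\|^2\le F\sqrt T$. Define the random variables
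$$\mu=\hat\pi(\phi)=v^\top b(\hat\pi)-w,\qquad Q=\hat\pi(\phi^2),\qquad \chi=\frac\mu w+\frac{1-Q}2 .$$
We have $\mathbb E[\mu\mid E]=O(T^{-1/4})$ and $\mathbb E[Q\mid E]\le1+o(1)$. Thus $\mathbb E[\chi\mid E]\ge-o(1)$. Since $\mu^2\le Q$, we also have $\chi\le\frac12+\frac1{2w^2}=O(1)$. So $E\cap\{\chi\ge-\epsilon\}$ is persistent, and $Q$ is bounded on it.

Pigeonholing again gives a persistent subevent $E'$ and a bounded number $h\ge1/2$ such that $h-\epsilon\le(1+Q)/2\le h$ on $E'$. On this event,
$$Q\le h^2,\qquad v^\top b(\hat\pi)=w\Big(\chi+\frac{1+Q}2\Big)\ge(1-4\epsilon)hw.\tag{7}$$

**Step 3: change of measure.** Put $\theta=(1-\epsilon)s/h$ and $\bar e=e_j/\sigma_j$. Define a second Gaussian instance by
$$\Theta'=\Theta+\theta v\bar e^\top,\qquad f'=f-\theta\,(v^\top\bar z_{\tilde\pi})\,\bar e.\tag{8}$$
Since $\theta\|v\|\to0$, it satisfies Assumption 1 for large $T$. Its mean outcome differs from the original by $\theta\phi\bar e$. On any trajectory, its $j$th spend is larger by $\theta\sigma_j\sum_tv^\top z_t$.

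Because $\|v\|^2/T\to0$, we have $T^{-1}\sum_tv^\top z_t=v^\top b(\hat\pi)+o_{\mathbb P}(1)$. By (7), the increase in spend is at least $(1-6\epsilon)T\sigma_jsw$ on $E'$, outside an event of vanishing probability. By (6), these trajectories violate budget $j$ in the second instance.

With $\phi_t=\phi(X_t,A_t)$, the log-likelihood ratio is
$$\log\frac{d\mathbb P'}{d\mathbb P}=\theta\sum_t\phi_t\,\bar e^\top\xi_t-\frac{\theta^2}2\sum_t\phi_t^2 .\tag{9}$$
On $E'$, the first term has predictable variation $\theta^2TQ\le2(1-\epsilon)^2L$. The martingale sum $\sum_t\phi_t^2-TQ$ has predictable variation at most $\|\phi\|_\infty^2TQ=O(T^{3/2})$.

By (5), the ratio (9) is at least $-(1-\epsilon)L$ on $E'$, again outside an event of vanishing probability. The second instance therefore overspends with probability $\gtrsim\delta^{1-\epsilon}$. Since $\delta\to0$, this contradicts safety. ∎

### 5.3 The Upper Bound

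The next two lemmas are proved in the appendix. We couple the algorithm to the *uninterrupted run*, which follows $\pi^\dagger$ until $T$ regardless of the monitor.

For large $T$ the pilot never ends at $k=1$, so $\epsilon_{k-1}>s/\gamma$ at its last epoch. Every completed pilot therefore gives
$$M(\pi^\dagger)\succeq pI,\qquad p\ge\gamma^2s/2\ge T^{-1/2-o(1)},\qquad n\ge t_1/2\gtrsim T\ \text{ at every checkpoint}.\tag{10}$$

**Lemma 4 (Pilot).** On a binding instance, with probability tending to one, the pilot ends and
$$N\lesssim\gamma^4T,\qquad \operatorname{reg}(\bar\pi,0)\lesssim r/\gamma,\qquad \operatorname{reg}\big(\pi^\dagger,sw(\pi^\dagger)\big)\le(1+o(1))r .$$

**Lemma 5 (Certificate).** Condition on a completed pilot and on $\hat f$. Write $\nu=f(X)-\hat f(X)+\xi$, and set
$$g_t=M(\pi^\dagger)^{-1/2}\big(Z_N+n\,b(\pi^\dagger)\big),\qquad \bar\sigma_j^2=\operatorname*{ess\,sup}\mathbb E\big[(e_j^\top\nu)^2\mid X,A\big].$$
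The following hold in the uninterrupted run, simultaneously over $j$ and the checkpoints $0<t<T$, with bounds uniform over the model class and the conditioning.

(a) For $T\ge T_0$, with probability at least $1-\delta$, we have $S_{j,t}\le\hat S_{j,t}$.

(b) With probability $1-o(1)$,
$$\hat S_{j,t}-S_{j,t}\le(\bar\sigma_j+o(1))\sqrt{2L/n}\,\|g_t\|+o(sT).$$

*Proof of Theorem 1(b).* The first $t_1$ rounds spend at most $\rho_0T/2+H\le B_j$. On the event of Lemma 5(a), a passed checkpoint guarantees the budgets until the next one. The control costs nothing. ∎

*Proof of Theorem 1(c).* Work on the event of Lemma 4. Write $w=w(\pi^\dagger)$ and $\operatorname{ex}=\operatorname{ex}(\pi^\dagger,sw)$. Lemma 3(a) gives $sw=O(r)$.

By Doob's inequality, all partial sums of $z$, $\tau$ and $\kappa_j$ in the uninterrupted run are within $O_{\mathbb P}(\sqrt T)$ of their compensators. Lemma 2 gives $\|b(\bar\pi)\|_{M(\pi^\dagger)^{-1}}\le w+1/\gamma$. Consequently,
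$$\|g_t\|\le nw+N(w+1/\gamma)+O_{\mathbb P}\big(\sqrt{T/p}\big)=(1+o(1))nw+o_{\mathbb P}(T).$$

Under the additional hypotheses of (c), $\bar\sigma_j\le\sigma_j+o_{\mathbb P}(1)$. Lemma 5(b) then gives
$$\hat S_{j,t}-S_{j,t}\le Ts\sigma_jw+o_{\mathbb P}(Tr).\tag{11}$$
We also have $C_j(\bar\pi)\le\rho_j+O(r/\gamma)$ and $C_j(\pi^\dagger)\le\rho_j+\operatorname{ex}-s\sigma_jw$. Hence, at all checkpoints,
$$\hat S_{j,t}\le t\rho_j+T\operatorname{ex}+(T-t)s\sigma_jw+o_{\mathbb P}(Tr).$$
The monitor adds at most $\rho_0(T-t)/2+H$ before comparing with $T\rho_j$. Since $sw\to0$, it can stop the campaign only when
$$T-t\le3T\operatorname{ex}/\rho_0+o_{\mathbb P}(Tr).$$
Each remaining round loses at most $H$. Therefore
$$
\begin{aligned}
R_T&\le N\operatorname{reg}(\bar\pi,0)+(T-N)\big(\mathrm{OPT}-V(\pi^\dagger)\big)+\tfrac34\Lambda T\operatorname{ex}+o_{\mathbb P}(Tr)\\
&\le(T-N)\operatorname{reg}(\pi^\dagger,sw)+o_{\mathbb P}(Tr)\le(1+o_{\mathbb P}(1))\,Tr .
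\end{aligned}
$$
Without the additional hypotheses, $\bar\sigma_j=O(1)$. The remainder in (11) becomes $O_{\mathbb P}(Tr)$, and the same argument applies. ∎

### 5.4 The $T^{2/3}$ Law

Let $d(x,a)=z(x,a)-\bar z_{\pi^\star}(x)$ be the feature centered at the fluid optimum, and put $b^\star=b(\pi^\star)$. Define the linear program
$$\mathcal V=\max\Big\{v^\top b^\star:\ |v^\top d(X,a)|\le\sqrt{\Delta(X,a)}\ \text{ for all }a,\text{ almost surely}\Big\}.\tag{12}$$
Its feasible set is compact, because feasibility implies $v^\top M(\pi^{\rm u})v\le\pi^{\rm u}(\Delta)$. Let $\bar\Delta=\operatorname*{ess\,sup}\max_a\Delta(X,a)$.

**Theorem 6 (Rate and constant).** On every binding instance:

(a) For large $T$,
$$3\Big(\frac{\bar\lambda^2\mathcal V^2\,T^2L}2\Big)^{1/3}-\bar\lambda\sqrt{2TL}\ \le\ R_T^\star\ \lesssim\ (T^2L)^{1/3}.$$

(b) If the optimal multiplier is unique, then
$$\frac{R_T^\star}{(T^2L)^{1/3}}\to3\Big(\frac{\bar\lambda^2\mathcal V^2}2\Big)^{1/3}.$$

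(c) If each $c_j$ is linear in $z$ and $\Gamma>0$, then $\mathcal V\ge\Gamma/\sqrt{\bar\Delta}>0$.

Part (c) covers purely incremental costs. The excluded case $\Gamma=0$ means that almost every action taken by $\pi^\star$ exactly breaks even at the price $\lambda$. Uniqueness in (b) holds for Lebesgue-almost every $\rho$, since the optimal multipliers are the supergradients of the concave LP value.

*Proof.* (a) The upper bound is Lemma 3(b). For the lower bound we may assume $\mathcal V>0$. Let $v$ solve (12), let $\pi$ be feasible in (2), and put $G=\pi(\Delta)$. Then
$$v^\top M(\pi)v\le\pi\big((v^\top d)^2\big)\le G,\qquad v^\top b(\pi)=\mathcal V+\pi(v^\top d)\ge\mathcal V-\sqrt G .$$
Thus $w(\pi)\ge\mathcal V/\sqrt G-1$. By (1),
$$\mathrm{OPT}-V(\pi)\ge G+\frac{\bar\lambda s\mathcal V}{\sqrt G}-\bar\lambda s\ge3\Big(\frac{\bar\lambda s\mathcal V}2\Big)^{2/3}-\bar\lambda s .$$
Multiplying by $T$ proves (a).

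(b) We first dualize (12), following Elfving. Define
$$\mathcal N(b)=\inf\Big\{\mathbb E\sum_a|h(X,a)|\sqrt{\Delta(X,a)}:\ h\text{ bounded},\ \mathbb E\sum_ah(X,a)\,d(X,a)=b\Big\}.$$
This is a finite seminorm on $\mathbb R^D$, because $\mathbb E\sum_add^\top\succeq M(\pi^{\rm u})\succ0$. By the Hahn–Banach theorem, some $v$ satisfies $v^\top b\le\mathcal N(b)$ for all $b$, with equality at $b^\star$. Testing against all bounded $h$ shows that $v$ is feasible in (12). Hence $\mathcal N(b^\star)\le\mathcal V$.

Fix $\mathcal V'>\mathcal V$. Choose $h$ representing $b^\star$, and $\eta'>0$, such that $\mathbb E\sum_a|h|\sqrt{\Delta+\eta'}\le\mathcal V'$. Define
$$g=\frac{|h|}{\sqrt{\Delta+\eta'}},\qquad \alpha=\frac{(\bar\lambda s\mathcal V'/2)^{2/3}}{\mathcal V'},\qquad \pi(a\mid x)=\Big(1-\alpha\sum_{a'}g(x,a')\Big)\pi^\star(a\mid x)+\alpha g(x,a).$$
For small $s$ this is a policy, and $\pi(\Delta)\le\alpha\mathcal V'$.

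Write the conditional variance as half the mean squared difference of two independent draws, and keep only the terms that pair $\pi^\star$ with $g$. For every $v$, Jensen's inequality and Cauchy–Schwarz give
$$v^\top M(\pi)v\ge(1-O(\alpha))\,\alpha\,\mathbb E\sum_ag\,(v^\top d)^2\ge(1-O(\alpha))\,\alpha\,\frac{(v^\top b^\star)^2}{\mathcal V'} .$$
Since $\pi\ge\pi^\star/2$, Lemma 2 gives $|v^\top(b(\pi)-b^\star)|\le\sqrt{2v^\top M(\pi)v}$. It follows that $J(\pi)^{-1/2}\le(1+o(1))\sqrt{\mathcal V'/\alpha}$.

It remains to restore feasibility. Fix $\eta\in(0,1)$, and set
$$y=\frac s{\sqrt{(1-\eta)J(\pi)}},\qquad \rho'=\rho-\frac{(1-\eta)\big(C(\pi)-C(\pi^\star)\big)+y\sigma}\eta ,$$
where $\sigma=(\sigma_1,\dots,\sigma_m)$. Then $\rho'=\rho+O(\alpha)$. Let $\pi'$ solve the LP at $\rho'$. The mixture $(1-\eta)\pi+\eta\pi'$ has cost at most $\rho-y\sigma$. By Lemma 2 its width is at most $y/s$, so it is feasible in (2).

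Uniqueness of $\lambda$ makes the LP value differentiable at $\rho$. Hence $\mathrm{OPT}-V(\pi')=\lambda^\top(\rho-\rho')+o(\alpha)$. Combining this with (1),
$$r\le(1-\eta)\pi(\Delta)+\bar\lambda y+o(\alpha)\le\Big(1+\frac2{\sqrt{1-\eta}}+o(1)\Big)\Big(\frac{\bar\lambda s\mathcal V'}2\Big)^{2/3}.$$
Letting $\eta\downarrow0$ and $\mathcal V'\downarrow\mathcal V$, and using (a), proves (b).

(c) Here $\tau-\lambda^\top\kappa=z^\top\beta$ for some $\beta$. Then $\beta^\top d=-\Delta$ and $\beta^\top b^\star=\Gamma$. So $v=\beta/\sqrt{\bar\Delta}$ is feasible in (12) and has the claimed value. ∎

For the design in (b) with $\mathcal V>0$, one third of the regret comes from randomization and two thirds from unspent budget.

The rate does not depend on requiring high confidence or zero overspend. Let $O_T=\max_j(S_{j,T}-B_j)$.

**Proposition 7 (Soft budgets).** Fix a binding Gaussian instance with $\mathcal V>0$, and let $\eta>0$. There is $c>0$ with the following property. For large $T$, some instance in the class, with $\Theta'$ and $f'$ uniformly within $O(T^{-1/3})$ of $\Theta$ and $f$, satisfies
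$$\mathbb P\big(R_T\le cT^{2/3},\ O_T\le cT^{2/3}\big)\le\mathbb P'\big(O_T>cT^{2/3}\big)+\eta$$
for every algorithm. In particular, no algorithm has both regret and overspend $o(T^{2/3})$ uniformly over the class.

*Proof.* Put $x=cT^{2/3}$ and choose $j$ with $\lambda_j\sigma_j>0$. The pathwise form of (1) is
$$R_T=\sum_t\Delta(X_t,A_t)+\sum_i\lambda_i(B_i-S_{i,T})+O_{\mathbb P}(\sqrt T),$$
where the remainder depends only on the contexts. Consider the event on the left of the claim, less an event of vanishing probability. There, both $\sum_t\Delta(X_t,A_t)$ and $B_j-S_{j,T}$ are at most $kx$, for a constant $k$ depending only on $\lambda$.

Let $v$ solve (12), and put $\phi=v^\top d$. On the same event $\sum_t\phi_t^2\le kx$, so
$$\sum_tv^\top z_t\ge T\mathcal V-O_{\mathbb P}(\sqrt T)-\sqrt{Tkx}\ge T\mathcal V/2 .$$
Use the instance (8), with $\pi^\star$ in place of $\tilde\pi$ and $\theta=2(k+2)x/(\sigma_j\mathcal VT)$. In that instance these trajectories have $O_T\ge2x$.

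Moreover $\theta^2\sum_t\phi_t^2=O(c^3)$. Apply (5) in the filtration that reveals $(X_t,A_t)$ before $\xi_t$. For small $c$, the ratio (9) is at least $-\eta/2$ on these trajectories, outside an event of probability $\eta/4$. The claim follows. ∎

## 6 Examples

**One promotion with affine effects.** Let $K=1$, let $z(x,a_1)$ be a fixed multiple of $(1,x)$, and assume the hypotheses of Theorem 6(c). Suppose that the decision boundary $\{z(x,a_1)^\top\beta=0\}$ meets the interior of the support of $P$.

By continuity, $v^\top z(x,a_1)$ vanishes on an open piece of this boundary for every $v$ feasible in (12). So $v$ is a multiple of $\beta$, and $\mathcal V=\Gamma/\sqrt{\bar\Delta}$. For a unique multiplier,
$$R_T^\star\sim3\left(\frac{\bar\lambda^2\,\Gamma^2\,T^2\log(1/\delta)}{2\bar\Delta}\right)^{1/3}.$$
The function $h$ in the proof of Theorem 6(b) then satisfies
$$\mathbb E\sum_a|h|\Big(\sqrt\Delta-\Delta/\sqrt{\bar\Delta}\Big)\le\mathcal V'-\mathcal V .$$
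Its weight thus concentrates on gaps near $0$ and near $\bar\Delta$. The design randomizes the closest calls and the most clear-cut ones.

**Intermediate exponents.** Fix $\alpha>0$. Let $X$ be symmetric on $[-1,1]$ with $\mathbb P(|X|\le h)=h^\alpha$. Take $D=K=m=1$, $z(x,a_1)=1$, $\Theta=(1,0)$, and let $e_0,e_1$ be the standard basis of $\mathbb R^2$. Let $c_1(x,a_1)=(2+x)/4$, and let $\rho$ be the cost of treating exactly $\{X<0\}$. Then $\lambda=2$, and the wrong action has gap $|x|/2$.

Randomizing evenly on $\{|x|\le h\}$ gives $\operatorname{reg}(\pi,0)\lesssim h^{1+\alpha}$ and $w(\pi)\asymp h^{-\alpha/2}$. Conversely, every policy has $M(\pi)\le h^\alpha+2\pi(\Delta)/h$ for all $h>0$. So policies with $V\ge\mathrm{OPT}/2$ have $w(\pi)\gtrsim\pi(\Delta)^{-\alpha/(2+2\alpha)}$. Lemma 3(c) and (1) give
$$R_T^\star\asymp T^{\frac{1+2\alpha}{2+3\alpha}}\,L^{\frac{1+\alpha}{2+3\alpha}}.$$
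Every exponent in $(1/2,2/3)$ occurs, and uniform contexts give $3/5$. Algorithm 1 attains these rates without knowing $\alpha$.

## 7 Conclusion

An arbitrary baseline drops out of a causal objective, but it makes a causal budget expensive to verify. The certified fluid program gives that expense exactly, at each binding Gaussian instance. In the basic linear model it is of order $T^{2/3}$ up to the confidence factor, and a perfect but unverified baseline model does not remove it.

The results are asymptotic, with fixed dimension and budget rates. The exact constant uses $\delta\to0$, although the $T^{2/3}$ lower bound does not. We do not claim that the optimization steps of Algorithm 1 are computationally efficient. Sharp constants at fixed $\delta$, small budgets, and efficient implementations remain open.

# Appendix

## A Approximation and Estimation Lemmas

**Lemma A.1 (Policy class).**

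(a) For every policy $\pi$ and all $p,\zeta>0$, some $\pi'\in\Pi$ has value and costs within $\zeta$ of those of $\pi$, and satisfies $w_p(\pi')\le w(\pi)+\zeta$.

(b) For $x\ge1$, with probability at least $1-e^{-x}$, the estimates of $b(\pi)$, $\pi(c)$ and $M(\pi)$ from $n$ contexts have error $O(\sqrt{x/n})$, simultaneously over $\pi\in\Pi$.

*Proof.* (a) Write $\Phi(\pi)=(b(\pi),\pi(c),M(\pi))$. Let $\mathcal K$ be the closed convex hull of the points $\Phi(\pi_\omega)-(0,0,Q')$ with $Q'\succeq0$.

Suppose a linear functional $\omega$ is strictly larger at $\Phi(\pi)$ than its supremum on $\mathcal K$. Its matrix part must be positive semidefinite. Since $\Phi$ is bounded, a nearby rational $\omega'$ with positive semidefinite matrix part satisfies $\langle\omega',\Phi(\pi)\rangle>\langle\omega',\Phi(\pi_{\omega'})\rangle$. This contradicts the pointwise optimality of $\pi_{\omega'}$. Thus $\Phi(\pi)\in\mathcal K$.

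By concavity of $M$, for any $\zeta'>0$ some $\pi'\in\Pi$ matches the first two coordinates within $\zeta'$ and has $M(\pi')\succeq M(\pi)-\zeta'I$. Taking $\zeta'$ small proves (a).

(b) The probability $\pi_\omega(a\mid x)$ is a semialgebraic function of $\omega$ and of the finite vector $(z(x,a'),c(x,a'))_{a'}$. Products of at most two such probabilities with a fixed polynomial in that vector therefore form bounded VC-subgraph classes [23]. Their uniform deviations are $O(\sqrt{x/n})$, by [24, Theorems 2.6.7 and 2.14.1] and the bounded-differences inequality.

The bound passes to mixtures, because $b(\pi)$ and $\pi(c)$ are linear in $\pi$ and
$$\operatorname{Cov}_\mu z=\tfrac12\sum_{a,a'}\mu_a\mu_{a'}(z_a-z_{a'})(z_a-z_{a'})^\top$$
is a quadratic form in $\mu$. ∎

We use Bernstein's inequality in the following form [25, Theorem 2.10]. Suppose i.i.d. variables satisfy $\mathbb E\,U^2\le v$ and $\mathbb E|U|^k\le\frac{k!}2vc^{k-2}$ for $k\ge3$. Then their average exceeds its mean by more than $\sqrt{2vx/n}+cx/n$ with probability at most $e^{-x}$.

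**Lemma A.2 (One block).** In the setting of (3), suppose $M=M(\pi)\succeq pI$. Define
$$\tilde u=M^{-1/2}u,\qquad \nu=f(X)-\hat f(X)+\xi,\qquad \Omega_j=\mathbb E\big[\tilde u\tilde u^\top(e_j^\top\nu)^2\big].$$
Let $x\ge1$, and suppose $\zeta=\sqrt{x/(np)}$ is below a small uniform constant. With probability $1-O(e^{-x})$, the following hold with uniform constants.

(i) The matrices $\tilde\Sigma:=M^{-1/2}\hat\Sigma M^{-1/2}$ and $\frac1n\sum_i\tilde u_i\tilde u_i^\top$ are within $O(\zeta)$ of $I$.

(ii) The quantities $\frac1n\sum_iz_i-b(\pi)$, $\ \frac1n\sum_i\tilde u_i\nu_i^\top$ and $M^{1/2}(\hat\Theta-\Theta)$ have norm $O(\sqrt{x/n})$.

(iii) The matrix $\frac1n\sum_i\tilde u_i\tilde u_i^\top(e_j^\top\hat\nu_i)^2$ is within $O(\zeta)$ of $\Omega_j$, for each $j$.

*Proof.* Put $\tilde z=M^{-1/2}z$. We have $\mathbb E[u\mid X]=0$, and $\mathbb E[\nu\mid X,A]$ does not depend on $A$. Hence
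$$\mathbb E\,\tilde u\tilde z^\top=\mathbb E\,\tilde u\tilde u^\top=I,\qquad \mathbb E\,\tilde u\nu^\top=0 .$$
Also $\|\tilde u\|,\|\tilde z\|\le2p^{-1/2}$, and $\nu$ is conditionally sub-Gaussian.

For $k\ge2$, the entries of $\tilde u\tilde z^\top$, $\tilde u\tilde u^\top$ and $\tilde u\tilde u^\top(e_j^\top\nu)^2$ therefore have $k$th absolute moments at most $k!\,O(1)^kp^{-(k-1)}$. For the entries of $\tilde u\nu^\top$, the bound is $k!\,O(1)^kp^{-(k-2)/2}$. Bernstein's inequality gives deviations $O(\zeta)$ for the first group and $O(\sqrt{x/n})$ for the second. The bounded vectors $z_i$ also have deviation $O(\sqrt{x/n})$.

This proves (i), and (ii) follows from
$$M^{1/2}(\hat\Theta-\Theta)=\tilde\Sigma^{-1}\frac1n\sum_i\tilde u_i\nu_i^\top .$$
Finally, (ii) gives $\|\hat\nu_i-\nu_i\|=O(\zeta)$. Replacing $(e_j^\top\nu_i)^2$ by $(e_j^\top\hat\nu_i)^2$ changes it by $O(\zeta)(1+(e_j^\top\nu_i)^2)$, which proves (iii). ∎

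## B Proof of Lemma 4

We analyze the pilot without its time limit, and show that the limit is not reached. There are at most $\log_2T$ epochs. Apply Lemmas A.1(b) and A.2 to each, conditionally on the past, with $x=\ell$. Lemma A.2 applies because $M(\pi_k)\succeq\epsilon_kI/F$, so that $\zeta=O(\gamma^4)$. The total failure probability is $O(e^{-\ell}\log T)=o(1)$. We work on the event where all these bounds hold.

**The elimination invariant.** We show by induction, with constants independent of $k$, that
$$\{\pi\in\Pi:\operatorname{reg}(\pi,0)\le\epsilon_k\}\subseteq\Pi_k,\qquad \sup_{\Pi_k}\operatorname{reg}(\cdot,0)\lesssim\epsilon_k,\tag{B.1}$$
$$W_k\asymp\mathcal W(\epsilon_k),\qquad \sup_{\pi\in\Pi_k}\|b(\pi)\|_{M(\pi_k)^{-1}}\lesssim W_k .\tag{B.2}$$
Both hold at $k=1$. Each $\Pi_k$ is closed under rational mixtures, because $\hat U(\cdot,0)$ is concave.

Let $k\ge2$ and assume (B.1). The estimates of $b$ and $M$ from epoch $k-1$ have error $O(\gamma^4\epsilon_k)$. Removing the hats therefore changes the criterion defining $W_k$ by at most a constant factor. Since $M(\pi_k)\gtrsim M(\pi_k')+\epsilon_kI$, the second part of (B.2) follows.

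In particular, $w(\pi_k)\lesssim W_k+\sqrt{F\epsilon_k}\lesssim W_k$. Since also $\operatorname{reg}(\pi_k,0)\lesssim\epsilon_k$, Lemma 3(d) gives $\mathcal W(\epsilon_k)\lesssim W_k$.

For the reverse bound, apply Lemma A.1(a) to a near-minimizer in the definition of $\mathcal W(\epsilon_k/2)$. This gives $\pi^0\in\Pi_k$ with $w_{\epsilon_k}(\pi^0)\lesssim\mathcal W(\epsilon_k)$.

Next choose $\pi^1,\dots,\pi^{D'}\in\Pi_k$ so that the vectors $b(\pi^i)-b(\pi^0)$ form a basis for the span of $\{b(\pi)-b(\pi^0):\pi\in\Pi_k\}$, with volume at least half the supremum. By Cramer's rule, every vector in this set has coefficients of size at most two in that basis.

Let $\pi'\in\Pi_k$ be the equal mixture of $\pi^0,\dots,\pi^{D'}$, and use the norm of $(M(\pi')+\epsilon_kI)^{-1}$. By Lemma 2, each basis vector has norm at most $2\sqrt{D+1}$, and $b(\pi^0)$ has norm at most $\sqrt{D+1}\,w_{\epsilon_k}(\pi^0)$. Hence $W_k\lesssim\mathcal W(\epsilon_k)$, which completes (B.2).

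By (B.2) and Lemmas A.1(b) and A.2(ii), the estimates from epoch $k$ satisfy
$$|\hat V-V|+\max_j|\hat C_j-C_j|\lesssim W_k\sqrt{\ell/n_k}\le\gamma^4\epsilon_k\quad\text{on }\Pi_k.\tag{B.3}$$
So for large $T$, $\hat U(\cdot,0)$ is within $\epsilon_k/4$ of $\mathrm{OPT}-\operatorname{reg}(\cdot,0)$ on $\Pi_k$. Also $\inf_{\Pi_k}\operatorname{reg}(\cdot,0)=0$, by Lemmas 3(a) and A.1(a).

The elimination step therefore keeps every policy with $\operatorname{reg}(\cdot,0)\le\epsilon_k/2$. It keeps only policies with $\operatorname{reg}(\cdot,0)\le3\epsilon_k/2$. This proves (B.1) at $k+1$.

**Length and cost of the pilot.** Let $k$ be the last epoch and $\epsilon=\epsilon_k$. The stopping rule, (B.2) and Lemma 3(d) give $\psi(\epsilon)\asymp s/\gamma\asymp\psi(r)/\gamma$. Hence
$$\gamma^{-2/3}r\lesssim\epsilon\lesssim r/\gamma .$$
Moreover $n_i\asymp\ell\gamma^{-8}\psi(\epsilon_i)^{-2}$. It follows that $n_k\asymp\gamma^4T$ and $n_i\lesssim4^{i-k}n_k$. Summing the geometric series gives $N\asymp\gamma^4T$ and
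$$\operatorname{reg}(\bar\pi,0)\lesssim\frac1N\sum_in_i\epsilon_i\lesssim\epsilon .$$
These are the first two claims. In particular, $N<t_1/2$ for large $T$.

**The committed policy.** The last estimates of $b$ and $M$ have error $O(\gamma p)$. Hence $|\hat w_p-w_p|\lesssim\gamma(1+w_p)$ on $\Pi$.

By Lemma A.1(a), some $\pi\in\Pi$ has $\operatorname{reg}(\pi,sw_p(\pi))\le(1+o(1))r$. Since $2r\le\epsilon$ for large $T$, this policy lies in $\Pi_k$. The error in (B.3) is $o(r)$, so the choice of $\pi^\circ$ gives
$$\operatorname{reg}\big(\pi^\circ,s\hat w_p(\pi^\circ)\big)\le(1+o(1))r .$$
By Lemma 3(a), $s\hat w_p(\pi^\circ)=O(r)$.

Write $w=w(\pi^\dagger)$. Lemma 2 gives
$$M(\pi^\dagger)\succeq(1-o(1))\big(M(\pi^\circ)+pI\big),\qquad \|b(\bar\pi)\|_{M(\pi^\dagger)^{-1}}\le w+1/\gamma .$$
Applying the triangle inequality to the three components of $b(\pi^\dagger)$,
$$w\le(1+o(1))\,w_p(\pi^\circ)+\gamma^2(w+1/\gamma)+F\sqrt p .$$
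Thus $sw\le s\hat w_p(\pi^\circ)+o(r)$. By convexity,
$$\operatorname{reg}(\pi^\dagger,sw)\le\operatorname{reg}(\pi^\circ,sw)+O(\gamma^2\epsilon+p)\le(1+o(1))r .\qquad∎$$

## C Proof of Lemma 5

Fix a checkpoint $t$, and write $M=M(\pi^\dagger)$, $g=g_t$ and $L'=(1+\gamma)L$. Apply Lemma A.2 with $x=2L$. By (10), $\zeta\le T^{-1/4+o(1)}$.

Define $\hat g=\tilde\Sigma^{-\top}M^{-1/2}Z_t$, so that $h_i=\hat g^\top\tilde u_i/n$. Parts (i) and (ii) of that lemma give
$$\|\hat g-g\|\lesssim\zeta(\|g\|+n).\tag{C.1}$$
The first two terms of (4) sum to $S_{j,t}+\hat g^\top\bar\xi_j$, where
$$\bar\xi_j=\frac1n\sum_i\tilde u_i\,e_j^\top\nu_i .$$
By parts (i) and (iii), the third term equals $\sqrt{2L'/n}\,\|\hat g\|_{\hat\Omega}$ for a matrix $\hat\Omega$ satisfying, for large $T$,
$$\Omega_j+\tfrac34\gamma I\preceq\hat\Omega\preceq\Omega_j+2\gamma I.\tag{C.2}$$

(a) The vector $g$ is fixed by the conditioning. Apply Bernstein's inequality to $-g^\top\tilde u_i\,e_j^\top\nu_i$, with
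$$v=\|g\|^2_{\Omega_j+\gamma I/2},\qquad c=O\big(\|g\|/(\gamma\sqrt p)\big).$$
The moment condition follows from the bounds in the proof of Lemma A.2 and from $v\ge\gamma\|g\|^2/2$. Combine the result with (C.1) and $\|\bar\xi_j\|\lesssim\sqrt{L/n}$. Outside a further event of probability $e^{-L'}$,
$$-\hat g^\top\bar\xi_j\le\sqrt{2L'/n}\,\Big(\|g\|_{\Omega_j+\gamma I/2}+O(\zeta/\gamma)(\|g\|+n)\Big).$$
By (C.1) and (C.2), the third term of (4) is at least
$$\sqrt{2L'/n}\,\Big(\|g\|_{\Omega_j+3\gamma I/4}-O(\zeta)(\|g\|+n)\Big).$$

Since $\Omega_j$ is uniformly bounded, the two weighted norms of $g$ differ by at least a constant times $\gamma\|g\|$. This absorbs the terms $O(\zeta/\gamma)\|g\|$. What remains is
$$O\big(\zeta\gamma^{-1}\sqrt{Ln}\big)\le T^{1/4+o(1)},$$
which the last term of (4) covers. Hence $S_{j,t}\le\hat S_{j,t}$.

Over all $j$ and all checkpoints, the failure probability is $O(\log T)\,e^{-(1+\gamma)L}$. This is at most $\delta$ for large $T$, because $\gamma L=\gamma^{-9}\ell\gg\log\log T$. Every constant used is uniform over the model class.

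(b) Apply Lemma A.2(ii) again, now with $x=\ell$. With probability $1-o(1)$, at all checkpoints,
$$\|\bar\xi_j\|\lesssim\sqrt{\ell/n}=o\big(\sqrt{L/n}\big).$$
Since $\Omega_j\preceq\bar\sigma_j^2I$, (C.2) gives
$$\hat S_{j,t}-S_{j,t}\le(\bar\sigma_j+o(1))\sqrt{2L/n}\,\|\hat g\|+\sqrt T .$$
The claim follows from (C.1) and $\sqrt T=o(sT)$. ∎
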